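# Admissible and attainable convergence behavior across a restart of GMRES for normal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we show that for normal matrices, in exact arithmetic, the mirroring of stagnation in restarted GMRES is one case of a law governing the whole convergence curve. The first $s$ iterations after a restart never reduce the residual norm by a larger factor than the last $s$ iterations of the preceding cycle. For two consecutive cycles, we prove that this is the only constraint besides monotonicity, up to cases of equality. Every positive, strictly decreasing curve that satisfies these inequalities strictly is attained, even with a real symmetric positive definite matrix. For Hermitian matrices, we also determine the least possible cost of one restart in terms of a given strictly decreasing unrestarted curve. Finally, we show that further constraints can appear when there are several restarts.

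## 1. Introduction

Let GMRES [16] be applied, with restarts, to
$$A\mathbf x=\mathbf b,$$
where $A\in\mathbb C^{n\times n}$ is nonsingular. If a cycle ends with $s$ stagnating iterations, then the next one opens with $s$ more. This *mirroring* was discovered by Duintjer Tebbens and Meurant [6]. Soodhalter [17] rederived it from polynomial minimization and took it up for block GMRES. For general matrices it is all or nothing: any progress in the last iteration, however small, leaves the next cycle unconstrained.

We ask whether, for normal matrices, the entire curve is mirrored at a restart, and how much freedom then remains for the next cycle. We show that a restart after $m$ iterations forces
$$\frac{\|\mathbf r_{m+s}\|}{\|\mathbf r_m\|}\ \ge\ \frac{\|\mathbf r_m\|}{\|\mathbf r_{m-s}\|}\tag{1.1}$$
whenever $s$ exceeds neither cycle length. The case $s=m$ is due to Vecharynski and Langou [18].

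Our main result, Theorem 3.4, is the converse. Every positive, strictly decreasing curve on two cycles for which (1.1) is strict is produced by a real symmetric positive definite system. For two cycles of length $m$, order $2m+1$ suffices. The same construction gives the best progress that can follow a restart for Hermitian $A$, once a strictly decreasing unrestarted curve is given (Theorems 4.1 and 4.2).

#### Notation

Vectors are set in bold. We assume exact arithmetic and $\mathbf x_0=\mathbf 0$. Iterations are numbered consecutively through the restarts, and $\mathbf r_j$ is the $j$th residual. Any cycle can be regarded as the first, so we usually place the restart after iteration $m$. The residuals that would have been obtained without this restart are $\widehat{\mathbf r}_{m+s}$. The set of polynomials $p$ with $\deg p\le j$ and $p(0)=1$ is $\mathcal P_j$.

#### Organization of the paper

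Section 2 reviews earlier work and proves (1.1). Section 3 constructs systems with prescribed behavior on both sides of a restart. Section 4 compares the restarted and unrestarted iterations. Section 5 shows what fails for several restarts and for nearly normal matrices, and Section 6 lists what remains open.

## 2. Restarted GMRES and admissible convergence

Let $\mathcal K_j(A,\mathbf b)=\operatorname{span}\{\mathbf b,A\mathbf b,\dots,A^{j-1}\mathbf b\}$. In the first cycle, $\mathbf r_j$ is the shortest vector $p(A)\mathbf b$ with $p\in\mathcal P_j$. Equivalently,
$$\mathbf r_j\in\mathbf b+A\mathcal K_j(A,\mathbf b),\qquad \mathbf r_j\perp A\mathcal K_j(A,\mathbf b).\tag{2.1}$$
After the restart, $\mathbf r_{m+s}$ is the shortest vector $q(A)\mathbf r_m$ with $q\in\mathcal P_s$. We write GMRES($m$) when all cycles have length $m$.

### 2.1. Known attainable behavior

Without restarts, every non-increasing curve is attainable with any nonzero eigenvalues [9]. Normality imposes no restriction, since each such curve also comes from a unitary matrix [10]. Similarly, every strictly decreasing curve of energy norm errors occurs for conjugate gradients (CG) [14]. The theory for block GMRES is developed in [13], and constraints due to tridiagonal Toeplitz structure are studied in [3].

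With restarts, the norms at the ends of the initial cycles were prescribed in [19]. The norms at all inner iterations were prescribed in [6], for fewer than $n$ iterations in total, subject only to monotonicity and the mirroring of stagnation; see also [17]. These constructions give non-normal matrices in general.

For normal matrices, the closest earlier result is that the reduction factors of whole cycles of GMRES($m$) are non-decreasing [18]. Its proof compares $A$ with $A^*$, an idea from [20] that is developed further in [7]. Related monotonicity results for restarted CG appear in [8, 15], and the asymptotic behavior of the residual directions was recently classified in [4]. These results concern the ends of cycles. We know of no earlier characterization of the inner iterations for normal or Hermitian matrices.

### 2.2. Mirroring of the convergence curve

The next proof combines the product of polynomials used in [17] with the passage to the adjoint used in [18, 20].

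**Proposition 2.1.** *Let $A$ be normal, and let a cycle of length $m$ be followed by one of length $m'$. Then*
$$\|\mathbf r_{m-s}\|\,\|\mathbf r_{m+s}\|\ge\|\mathbf r_m\|^2,\qquad 1\le s\le\min(m,m').$$

*Proof.* For $q\in\mathcal P_s$, both $q(A)\mathbf r_{m-s}$ and $\mathbf r_m$ lie in $\mathbf b+A\mathcal K_m(A,\mathbf b)$. By (2.1),
$$\mathbf r_m^*\,q(A)\,\mathbf r_{m-s}=\|\mathbf r_m\|^2.\tag{2.2}$$
Hence $\|\mathbf r_m\|^2\le\|q(A)^*\mathbf r_m\|\,\|\mathbf r_{m-s}\|$. Since $q(A)$ is normal, $\|q(A)^*\mathbf r_m\|=\|q(A)\mathbf r_m\|$. Minimizing over $q$ gives the result. $\square$

When $\|\mathbf r_{m-s}\|=\|\mathbf r_m\|$, this is the mirroring of stagnation.

**Definition 2.2.** A positive sequence $f_0,\dots,f_J$ with given restart indices is **mirror-admissible** if it is non-increasing and $f_{t-s}f_{t+s}\ge f_t^2$ at each restart index $t$, for every $s\ge1$ exceeding neither adjoining cycle length. It is **strictly mirror-admissible** if it is strictly decreasing and all these inequalities are strict.

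If $\{f_j\}$ is mirror-admissible, then
$$f_j\,e^{\eta(J-j)^2},\qquad j=0,\dots,J,\tag{2.3}$$
is strictly mirror-admissible for every $\eta>0$.

## 3. Prescribing behavior across a restart

In this section and the next, a *measure* is a finite sum $\mu=\sum_i\mu_i\delta_{z_i}$ with distinct nodes $z_i>0$ and weights $\mu_i>0$. The zero measure is allowed. All systems we construct are real, so we use real polynomials. We set
$$\lambda_j(\mu)=\min_{p\in\mathcal P_j}\int p^2\,d\mu .$$
This is the Christoffel function of $\mu$ at the origin. It is positive exactly when $\mu$ has more than $j$ nodes. It does not change when all nodes are multiplied by one positive number.

We measure progress before the restart, after it, and without it by
$$\Delta_s^-=\|\mathbf r_{m-s}\|^2-\|\mathbf r_m\|^2,\quad \Delta_s^+=\|\mathbf r_m\|^2-\|\mathbf r_{m+s}\|^2,\quad \widehat\Delta_s=\|\mathbf r_m\|^2-\|\widehat{\mathbf r}_{m+s}\|^2.$$

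### 3.1. Building a system from two measures

Let $\alpha=\sum_{i=1}^m\alpha_i\delta_{\theta_i}$ and $\sigma=\sum_{i=1}^L\sigma_i\delta_{\xi_i}$ be measures, which may share nodes. Let $\ell_1,\dots,\ell_m$ be the Lagrange basis polynomials for the nodes $\theta_i$. Put $\Theta=\operatorname{diag}(\theta_i)$, $\Xi=\operatorname{diag}(\xi_i)$, and
$$g_i=\sqrt{\alpha_i},\qquad h_i=\sqrt{\sigma_i},\qquad w_i=-\ell_i(0)/\sqrt{\alpha_i}\ne0 .$$
With coordinates indexed by $0,\dots,m+L$, define
$$D=\begin{bmatrix}0&&\\&\Theta&\\&&\Xi\end{bmatrix},\quad \mathbf v=\begin{bmatrix}1\\\mathbf g\\\mathbf h\end{bmatrix},\quad A=D+\mathbf v\mathbf v^T,\quad \mathbf b=\begin{bmatrix}1\\\mathbf w\\\mathbf 0\end{bmatrix}.\tag{3.1}$$
The matrix $A$ is positive definite, because $D$ is semidefinite with kernel $\operatorname{span}\{\mathbf e_0\}$ and $\mathbf v^T\mathbf e_0=1$. For this system, restarting amounts to adding the two measures.

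**Lemma 3.1.** *For the system (3.1), restarted after $m$ iterations, we have $\mathbf r_m=\mathbf e_0$ and*
$$\frac1{\Delta_s^-}=\lambda_{s-1}(\alpha),\qquad \frac1{\widehat\Delta_s}=1+\lambda_{s-1}(\sigma),\qquad \frac1{\Delta_s^+}=1+\lambda_{s-1}(\alpha+\sigma).$$
*The first identity holds for $1\le s\le m$, and the others hold throughout the second cycle.*

*Proof.* Lagrange interpolation gives
$$\mathbf g^Tu(\Theta)\mathbf w=-u(0)\qquad\text{if }\deg u<m.\tag{3.2}$$
Thus $\mathbf v^TD^j\mathbf b=0$ for $0\le j<m$, and so $A^j\mathbf b=D^j\mathbf b$ for $j\le m$. For $p\in\mathcal P_m$, the vector $p(A)\mathbf b$ therefore has blocks $(1,p(\Theta)\mathbf w,\mathbf 0)$. The choice $p=\prod_i(1-z/\theta_i)$ shows that $\mathbf r_m=\mathbf e_0$. Moreover,
$$\Delta_s^-=\min_{p\in\mathcal P_{m-s}}\|p(\Theta)\mathbf w\|^2 .$$

By (3.2), the subspaces $\mathcal K_{m-s+1}(\Theta,\mathbf w)$ and $\Theta\mathcal K_{s-1}(\Theta,\mathbf g)$ are orthogonal. Their dimensions are $m-s+1$ and $s-1$, so they are orthogonal complements in $\mathbb R^m$. Let $u\in\mathcal P_{s-1}$ attain $\lambda_{s-1}(\alpha)$, and put $\mathbf y=u(\Theta)\mathbf g$. Then $\mathbf y$ is orthogonal to the second subspace and hence lies in the first.

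Again by (3.2), $\mathbf y^Tp(\Theta)\mathbf w=-p(0)$ whenever $\deg p\le m-s$. The vectors $p(\Theta)\mathbf w$ with $p\in\mathcal P_{m-s}$ are thus exactly the vectors of the first subspace whose inner product with $\mathbf y$ is $-1$. The shortest is $-\mathbf y/\|\mathbf y\|^2$. This proves the first identity.

Next, $A\mathbf e_0=\mathbf v$, so $A\mathcal K_s(A,\mathbf e_0)=\mathcal K_s(A,\mathbf v)=\mathcal K_s(D,\mathbf v)$. The squared norm of the projection of $\mathbf e_0$ onto this space is
$$\Delta_s^+=\max_{u\in\mathcal P_{s-1}}\frac{(\mathbf e_0^Tu(D)\mathbf v)^2}{\|u(D)\mathbf v\|^2}=\frac1{1+\lambda_{s-1}(\alpha+\sigma)} .$$

Finally, $A\mathcal K_m(A,\mathbf b)$ equals $\mathcal E=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_m\}$. Since $\mathbf e_0=p(A)\mathbf b$ with $p$ of exact degree $m$,
$$A\mathcal K_{m+s}(A,\mathbf b)=\mathcal E+\mathcal K_s(D,\mathbf v)=\mathcal E\oplus\mathcal K_s\big(D,(1,\mathbf 0,\mathbf h)\big),$$
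and the last sum is orthogonal. Projection onto $\mathcal E$ removes the block $\mathbf w$ of $\mathbf b$. The preceding computation, with $\sigma$ in place of $\alpha+\sigma$, then gives $\widehat\Delta_s$. $\square$

The first identity is a form of the duality of discrete orthogonal polynomials [2, 5], which is applied to restarted CG in [4]. The splitting into a reversed past and a future is analogous to Khrushchev's formula on the unit circle [12].

### 3.2. Generating measures with prescribed convergence

By Lemma 3.1, we need measures $\alpha\le\beta$ for which both $\lambda_j(\alpha)$ and $\lambda_j(\beta)$ are prescribed. We build them with two operations.

Call a measure with $N$ nodes *regular* if the Jacobian of $(\lambda_0,\dots,\lambda_{N-1})$ with respect to its weights is nonsingular. Measures with at most one node are regular. For $\nu=\sum_{i=1}^k\nu_i\delta_{x_i}$, $\omega=\sum_{i=1}^N\omega_i\delta_{y_i}$, $c>0$ and small $\varepsilon>0$, define
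$$S_\varepsilon(\nu,\omega)=\sum_{i=1}^k\nu_i\delta_{x_i/\varepsilon}+\omega,\qquad T_\varepsilon(c,\omega)=c\,\delta_\varepsilon+\sum_{i=1}^N\frac{\varepsilon^2}{y_i^2}\,\omega_i\delta_{y_i}.$$

**Lemma 3.2.** *Fix the nodes $x_i$ and $y_i$. As functions of $\varepsilon$ and the parameters $\nu_i,\omega_i,c$, the numbers $\lambda_j(S_\varepsilon)$ and $\lambda_j(T_\varepsilon)$ extend smoothly to $\varepsilon=0$. Their values there are, respectively,*
$$\begin{cases}\lambda_j(\nu)+\lambda_0(\omega),&j<k,\\ \lambda_{j-k}(\omega),&j\ge k,\end{cases}\qquad\text{and}\qquad\begin{cases}c,&j=0,\\ \big(c^{-1}+\lambda_{j-1}(\omega)^{-1}\big)^{-1},&1\le j\le N,\\0,&j>N.\end{cases}\tag{3.3}$$
*Suppose that $\nu$ and $\omega$ are regular. Then, for either operation and all small $\varepsilon>0$, the parameters can be corrected by $O(\varepsilon)$ so that the resulting measure is regular and has exactly the values (3.3).*

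*Proof.* Once $j$ reaches the number of nodes, $\lambda_j$ vanishes identically. In each remaining case, we write $\int p^2$ as a quadratic function of new unknowns. Its coefficients will be smooth in $\varepsilon$ and the parameters, and its Hessian will be positive definite at $\varepsilon=0$. Its minimum is then smooth there.

For $S_\varepsilon$ and $j<k$, write $p(z)=u(\varepsilon z)$ with $u\in\mathcal P_j$. The integral is
$$\int u^2\,d\nu+\int u(\varepsilon y)^2\,d\omega(y),$$
which equals $\int u^2d\nu+\lambda_0(\omega)$ at $\varepsilon=0$.

For $S_\varepsilon$ and $j=k+i$ with $0\le i<N$, let $\pi(x)=\prod_l(1-x/x_l)$ and write
$$p(z)=\pi(\varepsilon z)\,q(z)+(\varepsilon z)^{i+1}u(\varepsilon z),\qquad q\in\mathcal P_i,\quad\deg u<k .$$
The underlying linear map $(q,u)\mapsto p$ is injective, as reduction modulo $z^{i+1}$ shows. By counting dimensions, the formula parametrizes $\mathcal P_j$. The integral is
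$$\int\big(x^{i+1}u(x)\big)^2d\nu(x)+\int\big(\pi(\varepsilon y)q(y)+(\varepsilon y)^{i+1}u(\varepsilon y)\big)^2d\omega(y).$$
At $\varepsilon=0$ the second term is $\int q^2d\omega$, and the minimum is $\lambda_i(\omega)$.

For $T_\varepsilon$, the case $j=0$ is immediate. For $1\le j\le N$, write $p(z)=1-zu(z)/\varepsilon$ with $\deg u<j$. The integral is
$$c\,(1-u(\varepsilon))^2+\int\big(\varepsilon/y-u(y)\big)^2d\omega(y).$$
At $\varepsilon=0$, its minimum subject to $u(0)=t$ is $c(1-t)^2+t^2\lambda_{j-1}(\omega)$. Minimizing over $t$ gives (3.3).

In all three cases the Hessian at $\varepsilon=0$ is positive definite, because each unknown polynomial has degree less than the number of nodes at which it is evaluated.

If $\nu$ and $\omega$ are regular, the Jacobian of the nonzero values (3.3) with respect to the parameters is block triangular with nonsingular diagonal blocks. The implicit function theorem supplies the corrections, and the Jacobian stays nonsingular for small $\varepsilon$. For fixed $\varepsilon>0$, the weights of the new measure are fixed nonzero multiples of the parameters. Hence this measure is regular. $\square$

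Write $\alpha\prec\beta$ if every node of $\alpha$ is a node of $\beta$ and has strictly larger weight in $\beta$. The key observation is that one of the two operations always reduces our problem to shorter sequences.

**Lemma 3.3.** *Let $L\ge1$ and $0\le m\le L$. Let $a_0>\dots>a_{m-1}>0$, with $a_j=0$ for $j\ge m$, and let $b_0>\dots>b_{L-1}>0$. Suppose that $a_j<b_j$ for all $j<L$. Then there are regular measures $\alpha\prec\beta$, with $m$ and $L$ nodes respectively, such that*
$$\lambda_j(\alpha)=a_j,\qquad\lambda_j(\beta)=b_j,\qquad 0\le j<L .$$

*Proof.* We use induction on $L$. For $L=1$, take $\alpha=a_0\delta_1$ and $\beta=b_0\delta_1$. For $L\ge2$, let $k$ be the first index in $\{0,\dots,L-1\}$ at which $d_j=b_j-a_j$ is smallest.

*Case $k\ge1$.* For $j<k$ we have $d_j>d_k$, that is, $a_j-a_k<b_j-b_k$. By induction, the sequences $(a_j-a_k)_{j<k}$ and $(b_j-b_k)_{j<k}$ are realized by regular measures $\alpha'\prec\beta'$ with $\min(m,k)$ and $k$ nodes. Likewise, the tails $(a_{k+j})$ and $(b_{k+j})$ are realized by regular measures $\alpha''\prec\beta''$. Take
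$$\alpha=S_\varepsilon(\alpha',\alpha''),\qquad\beta=S_\varepsilon(\beta',\beta''),$$
with the same $\varepsilon$, and with parameters corrected as in Lemma 3.2. If $k\ge m$, then $\alpha''=0$ and $\alpha$ is a dilation of $\alpha'$, which needs no correction. By (3.3), both measures have the required values. The corrections tend to zero, so $\alpha\prec\beta$ for small $\varepsilon$.

*Case $k=0$.* Here $m\ge1$, since otherwise $d_j=b_j$ would be strictly decreasing. Define
$$\tilde a_{j-1}=\Big(\frac1{a_j}-\frac1{a_0}\Big)^{-1}\quad(1\le j<m),\qquad \tilde b_{j-1}=\Big(\frac1{b_j}-\frac1{b_0}\Big)^{-1}\quad(1\le j<L).$$
Both sequences are positive and strictly decreasing, and we extend the first by zeros. For $1\le j<m$ we have $d_j\ge d_0>0$ and $a_jb_j<a_0b_0$. Therefore
$$\frac1{a_j}-\frac1{b_j}=\frac{d_j}{a_jb_j}>\frac{d_0}{a_0b_0}=\frac1{a_0}-\frac1{b_0},$$
which says that $\tilde a_{j-1}<\tilde b_{j-1}$. By induction, the new sequences are realized by regular measures $\tilde\alpha\prec\tilde\beta$. Take
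$$\alpha=T_\varepsilon(a_0,\tilde\alpha),\qquad\beta=T_\varepsilon(b_0,\tilde\beta),$$
again with corrected parameters. By (3.3), they have the required values. Since $a_0<b_0$, and since $T_\varepsilon$ multiplies the weights at a common node by the same factor, $\alpha\prec\beta$ for small $\varepsilon$. $\square$

### 3.3. Generating the prescribed cycles

**Theorem 3.4.** *Let $m,m'\ge1$, and let $f_0>f_1>\dots>f_{m+m'}>0$ satisfy*
$$f_{m-s}f_{m+s}>f_m^2,\qquad1\le s\le\min(m,m').$$
*Then there are a real symmetric positive definite matrix $A$ of order $m+\max(m,m')+1$ and a real vector $\mathbf b$ for which GMRES, restarted after $m$ iterations, yields $\|\mathbf r_j\|=f_j$ for $j=0,\dots,m+m'$.*

*Proof.* By scaling $\mathbf b$, we may assume that $f_m=1$. Let $L=\max(m,m')$ and put
$$a_{s-1}=\frac1{f_{m-s}^2-1}\quad(1\le s\le m),\qquad b_{s-1}=\frac1{f_{m+s}^{-2}-1}\quad(1\le s\le m').$$
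These sequences are positive and strictly decreasing. The hypothesis says that $a_j<b_j$ wherever both are defined. If $m'<m$, set $b_j=a_j+b_{m'-1}-a_{m'-1}$ for $m'\le j<m$.

Lemma 3.3 now provides $\alpha\prec\beta$, and $\sigma=\beta-\alpha$ is a measure with $L$ nodes. For the system (3.1), Lemma 3.1 gives $\|\mathbf r_m\|=1$ and
$$\|\mathbf r_{m-s}\|^2=1+\frac1{a_{s-1}}=f_{m-s}^2,\qquad\|\mathbf r_{m+s}\|^2=1-\frac1{1+b_{s-1}}=f_{m+s}^2 .\qquad\square$$

**Corollary 3.5.** *For a positive sequence on two consecutive cycles, the following are equivalent:*

1. *It is a limit of residual curves of normal systems.*
2. *It is a limit of residual curves of real symmetric positive definite systems.*
3. *It is mirror-admissible.*

*Proof.* Proposition 2.1 shows that (1) implies (3). Theorem 3.4, applied to (2.3), shows that (3) implies (2). Clearly (2) implies (1). $\square$

The two cycles may be placed arbitrarily late in the iteration.

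**Corollary 3.6.** *Let $f_0,\dots,f_{2m}$ be strictly mirror-admissible for GMRES($m$), and let $k\ge1$. There is a real symmetric positive definite system of order at most $(k+1)m+1$ for which cycles $k$ and $k+1$ have these residual norms.*

*Proof.* By Theorem 3.4, it suffices to show that one cycle can be inserted in front of a real symmetric positive definite system with $\mathbf r_m\ne\mathbf 0$, at the cost of $m$ dimensions.

Restrict $A$ to the Krylov space of $\mathbf b$, which has dimension $N+1\ge m+1$. Scale so that $\|\mathbf b\|=\mathbf b^TA\mathbf b=1$. Put $\mathbf v=A\mathbf b$ and $D=A-\mathbf v\mathbf v^T$. By the Cauchy–Schwarz inequality in the $A$-inner product, $D$ is semidefinite with kernel $\operatorname{span}\{\mathbf b\}$. The vector $\mathbf v$ is cyclic for $A$, and hence for $D$. Its spectral measure with respect to $D$ is therefore $\delta_0+\beta$, where $\beta$ has $N$ nodes.

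Let $\alpha$ be half of the restriction of $\beta$ to $m$ of its nodes, and let $\sigma=\beta-\alpha$. Mark the corresponding quantities (3.1) with tildes. The map $W:u(D)\mathbf v\mapsto u(\tilde D)\tilde{\mathbf v}$ is an isometry with $WD=\tilde DW$ and $W\mathbf v=\tilde{\mathbf v}$. Hence $WA=\tilde AW$. Choosing $u$ with $u(0)=1$ that vanishes at the nodes of $\beta$ gives $W\mathbf b=\mathbf e_0=\tilde{\mathbf r}_m$. After its first cycle, the new system thus reproduces the residual norms of the old one. $\square$

**Remark 3.7.** For Hermitian positive definite $A$, CG minimizes $\|p(A)A^{1/2}(\mathbf x-\mathbf x_0)\|$ over $\mathcal P_j$ [11]. Proposition 2.1, Theorem 3.4 and Corollary 3.6 therefore hold also for the energy norm errors of restarted CG.

**Remark 3.8.** Taking $\sigma=0$ shows that any strictly decreasing cycle can be followed by its exact mirror image, with $n=m+1$. We do not classify the other cases of equality. Unlike the constructions in [6, 17], ours does not prescribe the eigenvalues, and it may produce ill-conditioned matrices.

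## 4. Comparison with unrestarted (block) GMRES

For Hermitian matrices, (1.1) can be strengthened by taking the unrestarted iteration into account. The proof works for any number $p$ of right-hand sides. For block residuals $\mathbf R_j\in\mathbb C^{n\times p}$, we define $\Delta_s^\pm$ and $\widehat\Delta_s$ as before, with $\mathbf R_j^*\mathbf R_j$ in place of $\|\mathbf r_j\|^2$. Following [13, 17], we compare them in the Loewner order. The parallel sum $P:Q$ of two positive semidefinite matrices [1] is characterized by
$$\mathbf u^*(P:Q)\mathbf u=\min_{\mathbf u_1+\mathbf u_2=\mathbf u}\big(\mathbf u_1^*P\mathbf u_1+\mathbf u_2^*Q\mathbf u_2\big).$$
For positive numbers it equals $PQ/(P+Q)$.

**Theorem 4.1.** *Let $A$ be Hermitian, and let a cycle of (block) GMRES of length $m$ be followed by one of length $m'$. Then*
$$\Delta_s^+\preceq\Delta_s^-:\widehat\Delta_s,\qquad1\le s\le\min(m,m').$$

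*Proof.* Let $\Pi$ be the orthogonal projector onto the column span of $A\mathbf R_m,\dots,A^s\mathbf R_m$, so that $\Delta_s^+=\mathbf R_m^*\Pi\mathbf R_m$. This span lies in $A\mathcal K_{m+s}(A,\mathbf R_0)$, and hence $\Pi\widehat{\mathbf R}_{m+s}=0$. For $1\le i\le s$, the block form of (2.1) gives $(A^i\mathbf R_m)^*\mathbf R_{m-s}=\mathbf R_m^*A^i\mathbf R_{m-s}=0$. Hence $\Pi\mathbf R_{m-s}=0$ as well. If $\mathbf u=\mathbf u_1+\mathbf u_2$, then
$$\Pi\mathbf R_m\mathbf u=\Pi\big[(\mathbf R_m-\mathbf R_{m-s})\mathbf u_1+(\mathbf R_m-\widehat{\mathbf R}_{m+s})\mathbf u_2\big].$$
The first term in brackets lies in $A\mathcal K_m(A,\mathbf R_0)$, and the second is orthogonal to that space. Their squared norms are $\mathbf u_1^*\Delta_s^-\mathbf u_1$ and $\mathbf u_2^*\widehat\Delta_s\mathbf u_2$. So $\mathbf u^*\Delta_s^+\mathbf u$ is at most the sum of these two numbers, and we minimize over the splitting. $\square$

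For example, let $p=1$ and suppose that the unrestarted residual norms are $\rho^j$ with $0<\rho<1$. Then $\|\mathbf r_{m+s}\|^2\ge 2\|\widehat{\mathbf r}_{m+s}\|^2/(1+\rho^{2s})$ for $s\le m$.

For one right-hand side, the bound is optimal for every strictly decreasing unrestarted curve, and for all $s$ at once. Beyond $s=m$, the trivial bound $\Delta_s^+\le\widehat\Delta_s$ is optimal.

**Theorem 4.2.** *Let $m'\ge m\ge1$, let $f_0>\dots>f_{m+m'}>0$, and let $\eta>0$. There is a real symmetric positive definite system whose unrestarted residual norms begin with $f_0,\dots,f_{m+m'}$, and for which a restart after $m$ iterations gives*
$$\Delta_s^+>(\Delta_s^-:\widehat\Delta_s)-\eta\quad(1\le s\le m),\qquad\Delta_s^+>\widehat\Delta_s-\eta\quad(m<s\le m').$$

*Proof.* We may assume that $f_m=1$. Put $a_{s-1}=1/(f_{m-s}^2-1)$ for $s\le m$ and $c_{s-1}=1/(f_{m+s}^{-2}-1)$ for $s\le m'$, and extend both sequences by zeros. By Lemma 3.1, it suffices to find measures with $m$ and $m'$ nodes such that, for all $j$,
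$$\lambda_j(\alpha)=a_j,\qquad\lambda_j(\sigma)=c_j,\qquad\lambda_j(\alpha+\sigma)<a_j+c_j+\eta .$$

We construct regular measures with these properties for any two such sequences, allowing $m=0$, by induction on $m'$. For $m'=0$, both measures are zero. Otherwise, let $\alpha''$ and $\sigma''$ serve for the sequences with their first terms removed. Take
$$\alpha=S_\varepsilon\big((a_0-a_1)\delta_1,\alpha''\big),\qquad\sigma=S_\varepsilon\big((c_0-c_1)\delta_1,\sigma''\big),$$
corrected as in Lemma 3.2, with $\alpha=0$ if $m=0$. The first two conditions then hold.

The sum $\alpha+\sigma$ has the form $S_\varepsilon(\nu,\omega)$, where $\nu$ has one node and the weights of $\omega$ tend to those of $\alpha''+\sigma''$. For $j\ge1$, Lemma 3.2 gives
$$\lambda_j(\alpha+\sigma)\to\lambda_{j-1}(\alpha''+\sigma'')<a_j+c_j+\eta\qquad(\varepsilon\to0).$$
Since $\lambda_0$ is additive, the third condition holds for small $\varepsilon$. $\square$

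## 5. Obstructions to further extension

### 5.1. More than one restart

For general matrices, non-stagnating cycles can be prescribed one after another [6, 17]. Theorem 3.4 cannot be iterated in this way.

**Theorem 5.1.** *For each $m\ge3$, there is a strictly mirror-admissible sequence on three cycles that GMRES($m$) does not produce for any Hermitian matrix of any order.*

*Proof.* Choose a strictly decreasing, mirror-admissible sequence in which exactly two mirror inequalities are strict: the one with $s=1$ at the first restart, and the one with $s=m-2$ at the second. Such a sequence is obtained by reflecting each cycle and raising one entry slightly. Suppose that its perturbations (2.3) are attained by Hermitian systems along a sequence $\eta\to0$. All limits below refer to this sequence.

Consider either restart. Relabel the residuals of the cycle before it as $\mathbf r_0,\dots,\mathbf r_m$, and those of the cycle after it as $\mathbf y_0=\mathbf r_m,\dots,\mathbf y_m$. Scale so that $\|\mathbf r_m\|=1$, and put $\varphi_j=\lim\|\mathbf r_j\|^2$ and $\psi_i=\lim\|\mathbf y_i\|^2$. Let
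$$\mathbf d_j=\frac{\mathbf r_{j-1}-\mathbf r_j}{\|\mathbf r_{j-1}-\mathbf r_j\|^2},\qquad\kappa_j=\mathbf r_j^*A\mathbf r_j,$$
and define $\mathbf d_i'$ and $\kappa_i'$ from the $\mathbf y_i$ in the same way. The vectors $\mathbf d_j$ and $\mathbf d'_i$ have bounded norms.

By (2.1) and symmetry, $\mathbf r_i^*A\mathbf r_j=0$ for $i\ne j$. Expanding $A\mathbf r_j$ in the orthogonal basis $\mathbf d_1,\dots,\mathbf d_{j+1}$ of $A\mathcal K_{j+1}(A,\mathbf r_0)$ gives $A\mathbf r_j=\kappa_j(\mathbf d_{j+1}-\mathbf d_j)$ for $1\le j<m$. In particular, $\kappa_j\ne0$. The same holds in the later cycle. Evaluating $\mathbf r_j^*A\mathbf y_i$ in both ways, we obtain
$$\kappa_i'\;\mathbf r_j^*(\mathbf d_{i+1}'-\mathbf d_i')=\kappa_j\;(\mathbf d_{j+1}-\mathbf d_j)^*\mathbf y_i,\qquad1\le i,j<m.\tag{5.1}$$

We have $\mathbf r_i^*\mathbf r_j=\|\mathbf r_{\max(i,j)}\|^2$, so $(\mathbf d_{j+1}-\mathbf d_j)^*\mathbf r_i$ is $1$ for $i=j$ and $0$ otherwise. By (2.2), $\mathbf r_j^*\mathbf y_i=1$ when $i+j\le m$. Hence
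$$\Big\|\mathbf y_i-\frac{\mathbf r_{m-i}}{\|\mathbf r_{m-i}\|^2}\Big\|^2=\|\mathbf y_i\|^2-\frac1{\|\mathbf r_{m-i}\|^2}.$$
Let $s$ be the exceptional index at this restart, and put $t=m-s\ge2$. The limiting sequence has equality at $s+1$ and $s+2$. Thus $\mathbf y_{s+1}-\mathbf r_{t-1}/\varphi_{t-1}$ and $\mathbf y_{s+2}-\mathbf r_{t-2}/\varphi_{t-2}$ tend to zero in norm. We now apply (5.1) three times.

- For $(i,j)=(s+1,t-1)$, the inner product on the right tends to $1/\varphi_{t-1}$. Hence $\kappa_{t-1}=O(\kappa'_{s+1})$.
- For $(i,j)=(s+1,t)$, the inner product on the right tends to $0$. The one on the left tends to
$$\varphi_t-\frac{1-\varphi_t\psi_{s+1}}{\psi_s-\psi_{s+1}}=\frac{\varphi_t\psi_s-1}{\psi_s-\psi_{s+1}}>0 .$$
Hence $\kappa'_{s+1}=o(\kappa_t)$.
- For $(i,j)=(1,m-1)$, the inner product on the right tends to $(1-\psi_1)/(\varphi_{m-1}-1)>0$. Hence $\kappa_{m-1}=O(\kappa_1')$.

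At the first restart $s=1$, and the last two relations give $\kappa_2'/\kappa_1'\to0$. At the second restart $t=2$, and the first two give $\kappa_1/\kappa_2\to0$. Both ratios belong to the middle cycle, and they are reciprocals of each other. This is a contradiction. $\square$

Complex eigenvalues do not remove all such obstructions.

**Proposition 5.2.** *There is a strictly mirror-admissible sequence on seven cycles that GMRES(1) does not produce for any normal matrix of any order.*

*Proof.* Let $c_k=\|\mathbf r_{k+1}\|^2/\|\mathbf r_k\|^2$. Strict mirror-admissibility means that $0<c_0<\dots<c_6<1$. If all such sequences were attained, there would be normal systems with $c_k\to\gamma_k$, where
$$0<\gamma_0=\gamma_1<\gamma_2=\gamma_3=\gamma_4<\gamma_5=\gamma_6<1 .$$
Let $p_k=1-\tau_kz$ be the polynomial taking $\mathbf r_k$ to $\mathbf r_{k+1}$. Let $\mu_k$ be the spectral probability measure of $\mathbf r_k$ on $\mathbb C$, so that $\mu_{k+1}=|p_k|^2\mu_k/c_k$. From $\int\bar z\,p_k\,d\mu_k=0$ we get
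$$\int\tau_kz\,d\mu_k=\int|\tau_kz|^2d\mu_k=1-c_k,\qquad\int|\overline{p_{k+1}}\,p_k-c_k|^2d\mu_k=c_k(c_{k+1}-c_k).\tag{5.2}$$
Pass to a subsequence along which all ratios $\tau_i/\tau_k$ converge on the Riemann sphere, and the law of $\tau_kz$ under $\mu_k$ converges to that of a random variable $X_k$. By (5.2), $\mathbb EX_k=1-\gamma_k\ne0$ and $\mathbb E|X_k|^2\le1-\gamma_k$.

Suppose that $\gamma_k=\gamma_{k+1}$. If $\tau_{k+1}/\tau_k\to0$, then $p_{k+1}\to1$ in probability under $\mu_k$, and (5.2) forces $X_k\equiv1-\gamma_k$. Otherwise, $|p_{k+1}p_k|$ exceeds a fixed positive multiple of $|\tau_kz|^2$ when $|\tau_kz|$ is large. Then (5.2) bounds the fourth moments of $\tau_kz$, and $\mathbb E|X_k|^2=1-\gamma_k$. Consequently,
$$\tau_{k+1}/\tau_k\to0\iff X_k\text{ is constant}\iff\mathbb E|X_k|^2<1-\gamma_k.\tag{5.3}$$

If also $k\le4$, then (5.2) shows that $\mu_{k+2}-\mu_k\to0$ in total variation. Neither $X_k$ nor $X_{k+2}$ vanishes identically, so $\rho_k=\lim\tau_{k+2}/\tau_k$ is finite and nonzero, and $X_{k+2}$ has the law of $\rho_kX_k$. Comparing means gives $\rho_k=(1-\gamma_{k+2})/(1-\gamma_k)$.

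For $k=0$ and $k=3$ we have $\rho_k<1$, so $\mathbb E|X_{k+2}|^2\le\rho_k(1-\gamma_{k+2})<1-\gamma_{k+2}$. By (5.3), $X_{k+2}$ is constant, and hence so is $X_k$. In particular $X_2$ and $X_3$ are constant, and (5.3) gives $\tau_3/\tau_2\to0$ and $\tau_4/\tau_3\to0$. This contradicts $\rho_2=1$. $\square$

### 5.2. Nearly normal matrices

Many GMRES bounds for normal matrices extend to $A=V\Lambda V^{-1}$ with a factor depending only on the condition number of $V$. Inequality (1.1) does not, which complements the perturbation bound in [18, Section 4]. We use systems on which restarting has no effect, as in [6], and grade their eigenvalues.

**Proposition 5.3.** *Let $f_0>\dots>f_{n-1}>f_n=0$ and $\eta>0$. There is a system of order $n$ with $A=V\Lambda V^{-1}$, $\Lambda$ diagonal and $\|V\|\|V^{-1}\|<1+\eta$, such that $\|\mathbf r_j\|=f_j$ for every choice of restarts.*

*Proof.* Let $t_i=(f_{i-1}^2-f_i^2)^{1/2}$ and $\mathbf z_j=\sum_{i>j}t_i\mathbf e_i$. Put $\mathbf b=\mathbf z_0$, and define $A\mathbf z_{j-1}=\varepsilon^jt_j\mathbf e_j$ for $1\le j\le n$. Then $A\mathcal K_s(A,\mathbf z_k)=\operatorname{span}\{\mathbf e_{k+1},\dots,\mathbf e_{k+s}\}$ for $k+s\le n$. Hence $\mathbf r_j=\mathbf z_j$ wherever the restarts occur.

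The matrix $A$ is lower bidiagonal. Its eigenvector for $\varepsilon^j$ has entries $x_i=0$ for $i<j$, $x_j=1$, and
$$x_i=\frac{t_i}{t_{i-1}}\,\frac{\varepsilon^i}{\varepsilon^i-\varepsilon^j}\,x_{i-1}\qquad(i>j).$$
Thus $V\to I$ as $\varepsilon\to0$. $\square$

## 6. Conclusions and future work

For a normal matrix, the reflection of one cycle bounds the residual curve of the next from below. Up to cases of equality, this bound and monotonicity describe all pairs of consecutive cycles, and real positive definite matrices already produce them. For a Hermitian matrix, the optimal bound in terms of the unrestarted curve is a parallel sum.

The attainable curves on three or more cycles remain to be characterized, and Section 5 shows that new conditions are needed in general. We also do not know whether Theorem 3.4 has a counterpart for three cycles and non-Hermitian normal matrices, or whether Theorem 4.1 is optimal for every unrestarted block curve when $p>1$.
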